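\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{A scaling limit and consistent class probabilities for the Bayesian support vector machine with integer-order Mat\'ern priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian support vector machine multiplies a Gaussian process prior by the exponentiated hinge loss, without the normalization that would make this factor a likelihood. Its score function $f$ targets the Bayes classifier, and thus appears to lose the class probabilities. We show that they are retained in the fluctuations of $f$. Suppose that the prior is Mat\'ern of integer Sobolev order and that the covariates have a density. We prove that the pseudo-posterior, rescaled about almost any point where the class probability is not $0$, $1/2$ or $1$, converges to a stationary log-concave random field. At such points, the ratio of the posterior probabilities of $f(x)>-1$ and $f(x)<1$ converges to the true odds. The resulting estimator is $L^1$-consistent for every such distribution and every fixed cost parameter. If the prior smoothness exceeds one and the cost is tuned, it attains the minimax rate, up to logarithms, on regions where the class densities are H\"older with exponent at most one and are bounded away from zero and from each other. For the Gaussian kernel with fixed bandwidth and cost, the same estimator is inconsistent for a broad class of distributions.
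\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair, in which $Y\in\{-1,1\}$ is a label and $X\in\R^d$ has a Lebesgue density $p$. Write $\eta(x)=\Pr(Y=1|X=x)$ for the class probability, and $p_+=\eta p$ and $p_-=(1-\eta)p$ for the class densities. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of this pair.

The support vector machine (SVM) of \citet{cortes} chooses a score $f$ in a reproducing kernel Hilbert space $\cH$ by minimizing $\tau\sum_il_i(f)+\|f\|_\cH^2/2$. Here $\tau>0$ is a cost parameter, $l_i(f)=[1-Y_if(X_i)]_+$ is the hinge loss, and $[t]_+=\max\{t,0\}$. If $\Pi$ is the law of the centered Gaussian process whose covariance is the kernel $\kappa$ of $\cH$, then the corresponding Bayesian SVM is the pseudo-posterior
\begin{equation}
\Pi_n(df)\propto\exp\Big(-\tau\sum_{i=1}^nl_i(f)\Big)\,\Pi(df).\label{post}
\end{equation}
\citet{polson} gave a Gibbs sampler for the linear case, and \citet{henao} and \citet{wenzel} developed the kernel version.

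The two weights $\exp(-\tau[1\mp f(x)]_+)$ do not sum to one, so (\ref{post}) does not come from a regression model for $Y$. \citet{nguyen} restore the missing normalization for linear scores and study the resulting maximum likelihood estimator. Normalized models with Gaussian process priors appear in \citet{sollich}, and a smoothed model in \citet{huang}. \citet{chang} show that the SVM criterion is not a quasi-likelihood for any link. One is left to ask whether the unnormalized distribution (\ref{post}) supports any valid statement about $\eta$.

There is a standard reason to expect that it does not. The expected hinge loss is minimized by $\mathrm{sign}(2\eta-1)$ \citep{lin}, and \citet{bartlett} identify the loss of the class probabilities as the price of the sparseness of the SVM. Probabilities are therefore usually obtained from a second fit \citep{platt} or from a family of reweighted SVMs \citep{wang}. The theory that we know for distributions such as (\ref{post}) concerns prediction risk (e.g., \citealp{alquier}) or finite-dimensional parameters (e.g., \citealp{chern,syring}).

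We show that $\eta(x)$ can nevertheless be read from the marginal law of $f(x)$ under (\ref{post}). Define
\begin{equation}
\hat\eta_n(x)=\frac{b_n(x)}{a_n(x)+b_n(x)},\quad a_n(x)=\Pi_n(f(x)<1),\quad b_n(x)=\Pi_n(f(x)>-1),\label{est}
\end{equation}
and note that $a_n+b_n\ge1$. The estimator involves no link function, second fit, or smoothing step. To motivate it, suppose that there are no covariates and that $\eta>1/2$. The pseudo-posterior of the scalar $f$ is then close to an asymmetric Laplace law with mode $1$, with rate $n\tau(2\eta-1)$ on the left and $n\tau(1-\eta)$ on the right. This law collapses onto $1$, but its mass to the left of $1$ remains $(1-\eta)/\eta$.

Our positive results concern the Mat\'ern kernels
\begin{equation}
\kappa(x,x')=\frac1{(2\pi)^d}\int\frac{e^{\mathrm{i}k^\top(x-x')}}{(1+|k|^2)^s}\,dk,\qquad s\in\mathbb N,\quad\nu=s-\frac d2>0,\label{matern}
\end{equation}
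of integer order $s$ and smoothness $\nu$. These are the Markov members of the Mat\'ern family (cf. \citealp{lindgren}). We let $\tau$ depend on $n$, and we put
\[
h=(n\tau)^{-1/(\nu+d)},\qquad N=nh^d.
\]

Theorem \ref{limit} identifies the local limit of (\ref{post}) when $h\to0$ and $N\to\infty$. At almost every $x$ with $p_+(x)>p_-(x)>0$, the law of $h^{-\nu}\{f(x+h\,\cdot)-1\}$ converges to that of a stationary field, which is negative at a given point with probability $p_-(x)/p_+(x)$. Theorem \ref{cons} states that $\hat\eta_n$ is $L^1$-consistent for every density $p$, every measurable $\eta$, and every fixed $\tau$. Theorem \ref{rate} assumes that $\nu>1$, and considers regions where $p_\pm$ are $\gamma$-H\"older, $\gamma\le1$, and are bounded away from zero and from each other. If $h$ and $1/N$ decay polynomially, the error there is at most $h^\gamma+(nh^d)^{-1/2}$, up to logarithms. This is the usual bound for a kernel smoother with bandwidth $h$, and a suitable $\tau$ gives the minimax rate up to logarithms. To our knowledge, these are the first limit law and the first consistent class probabilities obtained for (\ref{post}) with a nonparametric prior.

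The scalar calculation does not by itself imply these results. With covariates, integration by parts shows only that weighted averages of $p_+a_n-p_-b_n$ vanish in the limit, and $a_n$ and $b_n$ could oscillate. Theorem \ref{gauss} shows that the estimator does fail for the Gaussian kernel with fixed bandwidth and cost. For (\ref{matern}), we exclude oscillations by coupling the pseudo-posterior with a translation-invariant field. The coupling adapts an idea of \citet{funaki} from the theory of random interfaces. We localize it by an iteration over scales, of the kind used in elliptic regularity theory (cf. \citealp{giaquinta}).

Section 2 derives the limit law. Section 3 treats the consistency, rate, and possible failure of (\ref{est}). Section 4 collects some remarks.

\section{The pseudo-posterior distribution}

\subsection{Preliminaries}

We write $\Pr$ and $\E$ for averages over the sample, and $\sP$ and $\sE$ for averages in which the sample is held fixed. We let $B_R=(-R,R)^d$, and $\|\cdot\|_R$ is the supremum norm on $B_R$. The $L^2$ Sobolev spaces of order $s$ are denoted by $W^s$ and $W^s_0$. The theorems of Cameron--Martin, Fernique, and It\^o--Nisio are used in their standard forms \citep{bogachev}. We need three further facts.

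Firstly, call a random function $U$ log-concave if its finite-dimensional laws are log-concave. This holds if $U$ has a log-concave density with respect to a Gaussian law, and it is preserved by weak limits. For such $U$, and for a supremum or H\"older norm, the lemma of \citet{borell} states that
\begin{equation}
\sP(\|U\|\le r)\ge3/4\quad\Longrightarrow\quad\sP(\|U\|>tr)\le3^{-t/2}\quad(t\ge1).\label{borell}
\end{equation}
Secondly, if $U$ has a log-concave density with respect to a centered Gaussian law $\Gamma$, then \citet{harge} proves that
\begin{equation}
\sE F(U-\sE U)\le\int F\,d\Gamma\quad\text{for convex, lower semicontinuous }F\ge0.\label{harge}
\end{equation}
Thirdly, let $\cR_n=n^{-1}\sum_il_i$. The Gibbs variational principle states that $\Pi_n$ minimizes $n\tau\int\cR_n\,d\Gamma+\KL(\Gamma\|\Pi)$ over all laws $\Gamma$. Comparison with $\Gamma=\Pi$ gives, for every sample,
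\begin{equation}
\sE\cR_n(f)\le C,\qquad\KL(\Pi_n\|\Pi)\le Cn\tau.\label{kl}
\end{equation}
We combine this with the entropy inequality $\sE F\le\KL(\Pi_n\|\Pi)+\log\int e^F\,d\Pi$.

For the rest of Section 2, the kernel is (\ref{matern}), $h\le1$, and $x$ is a fixed point at which $q_\pm=p_\pm(x)$ satisfy $q_+>q_->0$. Constants $C_0$ depend only on $d$ and $s$. Positive constants $c$ and $C$ may also depend on $(q_+,q_-)$, and are uniform on compact subsets of $\{q_+>q_->0\}$. We rescale by setting
\[
u(z)=\frac{f(x+hz)-1}{h^\nu},\qquad\mu_\pm=\frac1N\sum_{i:Y_i=\pm1}\delta_{(X_i-x)/h},
\]
so that $\E\mu_\pm(dz)=p_\pm(x+hz)\,dz$. Let $Q=(h^2-\Delta)^s$, with associated form
\[
\cE(\phi,\psi)=\sum_{j=0}^s\binom sjh^{2(s-j)}\int\nabla^j\phi\cdot\nabla^j\psi.
\]

We say that a random continuous function $u$ is \emph{Gibbs} for a functional $H$ on an open cube $B$ if, for each $\psi\in C_c^\infty(B)$, the law of $u-\psi$ has the density
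\begin{equation}
\exp\Big\{-\int uQ\psi-\tfrac12\cE(\psi,\psi)-H(u+\psi)+H(u)\Big\}\label{gibbs}
\end{equation}
with respect to the law of $u$. Since $\tau h^\nu=1/N$, the Cameron--Martin theorem shows that the rescaled pseudo-posterior is Gibbs on every cube for
\[
H(u)=\int_B[-u]_+\,d\mu_++\int_B[u+2h^{-\nu}]_+\,d\mu_-+h^{\nu+d}\int_Bu.
\]
We shall compare $H$ with the translation-invariant functional
\[
\bar H(v)=\int_BV(v),\qquad V(t)=q_+[-t]_++q_-t\ge c|t|.
\]
Both functionals are convex, and Lipschitz for the supremum norm. Their derivatives are the signed measures
\begin{align*}
H'(u)&=-\I{u<0}\mu_++\I{u>-2h^{-\nu}}\mu_-+h^{\nu+d}\,dz,\\
\bar H'(v)&=(q_--q_+\I{v<0})\,dz.
\end{align*}

The Gibbs property determines certain conditional laws. Let $\psi_1,\dots,\psi_k\in C_c^\infty(B)$ be $\cE$-orthonormal, and put $\zeta_j=\int uQ\psi_j$ and $r_k=u-\sum_{j\le k}\zeta_j\psi_j$. By (\ref{gibbs}), the law of $u$ multiplied by $\exp\{|\zeta|^2/2+H(u)\}$ is invariant under translations of $\zeta$. Hence, given $r_k$, the vector $\zeta$ has density proportional to
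\begin{equation}
\exp\Big\{-\tfrac12|\zeta|^2-H\Big(r_k+\sum_{j\le k}\zeta_j\psi_j\Big)\Big\}.\label{cond}
\end{equation}
In particular, $u(z)$ has a density for each $z\in B$.

\subsection{A stationary reference field}

Let $\mathbb T$ be the torus of side $8/h$, and let $\Gamma_h$ be the centered Gaussian law on $C(\mathbb T)$ with covariance operator $Q^{-1}$. The reference field $v=v_h$ has law proportional to $\exp(-\int_{\mathbb T}V(v))\,\Gamma_h(dv)$, and is extended periodically to $\R^d$. It is stationary, log-concave, and Gibbs for $\bar H$ on $B_{2/h}$. Its law does not depend on the sample. We seek bounds that are uniform in $h$.

We begin with its size. Obtain $\Gamma'$ from $\Gamma_h$ by changing the variance of each Fourier mode of frequency $|k|\le1$ from $(h^2+|k|^2)^{-s}$ to $(1+|k|^2)^{-s}$. Under $\Gamma'$, the variance of $v(0)$ is at most $C_0$. The frequencies form a lattice of mesh $\pi h/4$, so
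\[
\KL(\Gamma'\|\Gamma_h)\le\frac s2\sum_{|k|\le1}\log\frac2{h^2+|k|^2}\le C_0|\mathbb T|.
\]
The variational principle gives $\sE\int_{\mathbb T}V(v)\le C|\mathbb T|$, and thus $\sE|v(0)|\le C$.

Let $\beta=1$ if $\nu>1$, and $\beta=1/4$ otherwise, so that $\beta<\nu$. Take a Schwartz function $\phi$ whose Fourier transform equals $1$ on the unit ball. The expected $C^1(B_1)$ norm of $\phi*v$ is at most $C\sE|v(0)|$. The remainder $v-\phi*v$ is centered, because $\sE v$ is constant. By (\ref{harge}), its expected $C^{0,\beta}(B_1)$ norm is at most the corresponding expectation under $\Gamma_h$. There it is a stationary Gaussian field with spectral density at most $C|k|^{-2s}\I{|k|>1}$, and Kolmogorov's continuity estimate bounds that expectation by $C$. It follows from (\ref{borell}) that the $C^{0,\beta}(B_1)$ norm of $v$ has exponential tails, uniformly in $h$.

Next, integration by parts in the direction of the constant function gives
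\begin{equation}
h^{2s}\sE v(0)+q_--q_+\sP(v(0)<0)=0.\label{balance}
\end{equation}
Let $\sigma=\min\{q_-,q_+-q_-\}/(8q_+)$. Fix a smooth function $0\le\psi\le1$, compactly supported in a unit cube and equal to $1$ on a set of volume $1-\sigma/4$. We have $\cE(\psi,\psi)\asymp1$, and $V$ is Lipschitz. By (\ref{cond}), the coefficient of $\psi$ therefore has a conditional density bounded by $C$. So $v(0)$ has a density bounded by $C$.

Lastly, we show that $v$ takes both signs in any cube $A$ of large side $\ell\le2/h$. Pack $A$ with unit cubes, and place a translate of $\psi$ in each. The supports are disjoint, so (\ref{cond}) makes the coefficients conditionally independent, with bounded densities. For a small constant $t_0>0$, the conditional mean volume of $\{|v|\le t_0\}$ in each unit cube is then at most $\sigma/2$. By Hoeffding's inequality,
\[
\sP\big(|A\cap\{|v|\le t_0\}|>\sigma|A|\big)\le e^{-c\ell^d}.
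\]
Now dilate $\psi$ to a function $\psi_A$ supported in $A$. Then $\int\psi_A\ge|A|/2$ and $\int|Q\psi_A|\le C\ell^{d-2s}$. Consider the event on which $\sup_A|v|\le\ell$ and $|A\cap\{v\ge-t_0\}|\le2\sigma|A|$. On this event, the exponent in (\ref{gibbs}) for the shift $t_0\psi_A$ is at least
\[
t_0\{(q_+-q_-)/2-2\sigma q_+\}|A|-C\ell^{d+1-2s}\ge c\ell^d.
\]
The density (\ref{gibbs}) has mean one, so the event has probability at most $e^{-c\ell^d}$. The shift $-t_0\psi_A$ treats $\{v\le t_0\}$ in the same way, with $q_-$ in place of $q_+-q_-$. Also, $\sP(\sup_A|v|>\ell)\le C\ell^de^{-c\ell}$. This proves (i)--(iii) below.

\begin{prop}\label{ref}
Uniformly in $h\in(0,1]$, the reference field has the following properties.
\begin{enumerate}
\item[(i)] The density of $v(0)$ is at most $C$, and $|\sP(v(0)<0)-q_-/q_+|\le Ch^{2s}$.
\item[(ii)] For $R\ge1$ and $t>0$, $\sP(\|v\|_{C^{0,\beta}(B_R)}>t)\le CR^de^{-ct}$.
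\item[(iii)] If $A$ is a cube of side $\ell\le2/h$, then with probability at least $1-Ce^{-c\ell}$, both sets $A\cap\{\pm v\ge t_0\}$ have volume at least $\sigma|A|$.
\end{enumerate}
\end{prop}

By (ii), the fields $v_h$ are tight in $C(\R^d)$. Every weak limit point as $h\to0$ is stationary and log-concave, and satisfies (i)--(iii) with $h=0$, by the portmanteau theorem. It is also Gibbs for $\bar H$ on every cube, with $h=0$. To see this, test (\ref{gibbs}) against bounded continuous functions on $C(\bar B)$ with bounded support, and note that the densities converge uniformly on bounded sets.

\subsection{Coupling}

Let $u$ and $v$ be Gibbs on a cube $B$ for $H$ and $\bar H$, with the same $h\in[0,1]$ and with square integrable supremum norms. We also allow $H=\bar H$. We construct a coupling under which $w=u-v$ satisfies a local energy inequality. In this subsection only, constants may depend on $B$ and on a common Lipschitz constant $L$ of the two functionals. Let $\Gamma_B$ be the centered Gaussian law with Cameron--Martin space $(W_0^s(B),\cE)$. This space embeds continuously in $\cH$, so $\Gamma_B$ is carried by $C(\bar B)$.

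We first separate the influence of the exterior of $B$. Take an $\cE$-orthonormal sequence $\psi_j\in C_c^\infty(B)$ whose span is dense in $C_c^\infty(B)$ for the $C^{2s}$ norm. By (\ref{cond}), the density of $(\zeta_1,\dots,\zeta_k)$ with respect to the standard Gaussian law is at most $C\exp(L\|\sum_{j\le k}\zeta_j\psi_j\|_\infty)$. These densities are bounded in $L^2$, by Fernique's theorem. The law of the whole sequence is thus absolutely continuous with respect to that of independent standard normal variables, and $g=\sum_j\zeta_j\psi_j$ converges uniformly almost surely.

The remainder $S=u-g=\lim_kr_k$ satisfies $\int SQ\psi_j=0$ for all $j$, so $QS=0$ in $B$. By interior elliptic regularity, $S$ is smooth, and its $W^s$ norm on a compact subset of $B$ is bounded by a multiple of $\|S\|_\infty$. Letting $k\to\infty$ in (\ref{cond}), we find that the law of $g$ given $S$ is proportional to $e^{-H(S+g)}\Gamma_B(dg)$. In particular, $\sE\|S\|_\infty^2<\infty$. Decompose $v=\bar g+\bar S$ likewise, and take $S$ and $\bar S$ to be independent.

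We now couple $g$ and $\bar g$. Let $P_k$ be the projection onto the span of the first $k$ eigenfunctions of $Q$ in $W_0^s(B)$. It is orthogonal both for $L^2$ and for $\cE$. Define $H_k$ and $\bar H_k$ by convolving $[\cdot]_+$ with a smooth probability density on $[-1/k,1/k]$. On the range of $P_k$, with its $L^2$ metric, consider the Langevin diffusions with potentials
\[
\tfrac12\cE(g,g)+H_k(S+g)\qquad\text{and}\qquad\tfrac12\cE(g,g)+\bar H_k(\bar S+g),
\]
driven by the same Brownian motion. The potentials are strongly convex with Lipschitz gradients, so the pair has a unique stationary version $(g_k,\bar g_k)$.

Put $d_k=g_k-\bar g_k$, $w_k=d_k+S-\bar S$, and $F_k=H_k'(S+g_k)-\bar H_k'(\bar S+\bar g_k)$. The total variation of $F_k$ is at most $C$. The noise cancels in $d_k$, and so
\[
\frac d{dt}\int d_k\phi=-\cE(d_k,\phi)-\langle F_k,\phi\rangle
\]
for $\phi$ in the range of $P_k$. Since $\sE\int d_k^2$ is constant in time, $\sE\,\cE(d_k,d_k)\le C\sE\|d_k\|_\infty$. Sobolev's inequality then gives $\sE\,\cE(d_k,d_k)\le C$. For $0\le\chi\in C_c^\infty(B)$, the quantity $\sE\int\chi w_k^2$ is also constant in time, whence
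\[
\sE\big[\cE(d_k,\chi w_k)+\langle F_k,P_k(\chi w_k)\rangle\big]=0.
\]
We may replace $d_k$ by $w_k$ in the first term, as $Q(S-\bar S)=0$. Removing $P_k$ from the second term costs $o(1)$, as $W_0^s(B)$ embeds compactly in $C(\bar B)$.

By the It\^o--Nisio theorem, $S+g_k$ and $\bar S+\bar g_k$ converge in law to $u$ and $v$. Pass to a jointly convergent subsequence and an almost surely convergent representation. The $w_k$ converge to $w$ in $L^2(\sP;C(\bar B))$, and are locally bounded in $L^2(\sP;W^s)$. Locally, they therefore converge weakly in that space and, by interpolation, strongly in $L^2(\sP;W^{s-1})$. The leading term $\sE\int\chi|\nabla^sw_k|^2$ of $\sE\,\cE(w_k,\chi w_k)$ is lower semicontinuous, and the other terms converge. The term with $F_k$ converges by dominated convergence, since $u(z)$ and $v(z)$ have no atoms. We have proved the following.

\begin{prop}\label{couple}
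There is a coupling of $u$ and $v$ such that $w=u-v$ is locally in $L^2(\sP;W^s)$ and, for every $0\le\chi\in C_c^\infty(B)$,
\[
\sE\big[\cE(w,\chi w)+\langle H'(u)-\bar H'(v),\chi w\rangle\big]\le0.
\]
\end{prop}

\subsection{Local comparison}\label{local}

We apply Proposition \ref{couple} on $B_{2R_0}$, where $R_0\le1/h$ is a power of two. Either $u$ is the rescaled pseudo-posterior and $v=v_h$, or else $h=0$ and $u$ and $v$ are two limit points of the reference fields. In the second case, $H=\bar H$ and $\mu_+=q_+\,dz$. From now on, $R$ ranges over the powers of two in $[1,R_0]$. Our aim is to pass from a crude bound on $w$ at scale $R_0$ to a good bound at small scales.

We measure $w$ by
\begin{gather*}
M_R=(\sE\|w\|_R^2)^{1/2},\qquad G_R=R^\nu\|\nabla^sw\|_{L^2(B_R)},\\
T_R=R^{-d}\int_{B_R}|w|\,\big|\I{u<0}-\I{v<0}\big|\,d\mu_+.
\end{gather*}
For a signed measure $\xi$, let
\[
\|\xi\|_R^*=R^{-d}\sup\{\langle\xi,\phi\rangle:\phi\in W_0^s(B_{2R}),\ R^\nu\|\nabla^s\phi\|_{L^2}\le1\}.
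\]
This is a Hilbert seminorm, and $\|\xi\|_R^*\le C_0R^{-d}|\xi|(B_{2R})$ by Sobolev's inequality. We measure the discrepancy between the two functionals by
\[
\delta_R=\big\{\sE(\|H'(v)-\bar H'(v)\|_R^*)^2\big\}^{1/2},\qquad D=R_0^{-1}+\sum_RR^{-2}\delta_R.
\]
These two quantities involve the sample and the law of $v$, but not $u$.

\emph{An energy bound.} Fix $\varphi\in C_c^\infty(B_2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_1$, and let $\chi(z)=\varphi(z/R)^{2s}$. We claim that
\begin{equation}
\cE(w,\chi w)\ge C_0^{-1}\|\nabla^s(\chi w)\|_{L^2}^2-C_0R^{-2\nu}\|w\|_{2R}^2.\label{garding}
\end{equation}
Since $hR\le1$, scaling reduces the claim to $R=1$. Put $I_j=\int_{B_2}\varphi^{2j}|\nabla^jw|^2$. Integration by parts gives $I_j\le C_0I_{j-1}^{1/2}(I_j^{1/2}+I_{j+1}^{1/2})$ for $0<j<s$. By induction, $I_j\le\varrho I_s+C_\varrho I_0$ for all $j<s$ and $\varrho>0$. By Leibniz's rule, $\cE(w,\chi w)\ge I_s-C_0\sum_{j<s,\,k\le s}(I_jI_k)^{1/2}$ and $\|\nabla^s(\chi w)\|_{L^2}^2\le C_0\sum_{j\le s}I_j$. These bounds give (\ref{garding}).

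By monotonicity, $\langle H'(u)-H'(v),\chi w\rangle\ge R^dT_R$. Insert this and (\ref{garding}) into Proposition \ref{couple}, and absorb the term $\langle H'(v)-\bar H'(v),\chi w\rangle$ by Young's inequality. After multiplying by $R^{2\nu}$, we obtain
\begin{equation}
\sE G_R^2+R^{2s}\sE T_R\le C_0(M_{2R}^2+R^{4s}\delta_R^2).\label{energy}
\end{equation}

\emph{A converse bound.} Divide $B_R$ into $K^d$ congruent cubes $A$, which we call cells, and let $\rho_R=\max_A\inf_A|w|$. For each $\theta>0$, there is a $K$ such that
\begin{equation}
\|w\|_R\le\theta G_R+K\rho_R.\label{sampling}
\end{equation}
This is a weak form of a sampling inequality (cf. \citealp{narcowich}). To prove it, scale to $R=1$. If it failed for every $K$, there would be functions with $\|w\|_1=1$, $G_1\le1/\theta$ and $\rho_1\le1/K$. They are bounded in $W^s(B_1)$, so a subsequence converges uniformly. The limit has norm one and vanishes everywhere, which is impossible. We put $\lambda=2^{-4s-4}$, and fix $\theta$ so small, in terms of $d$ and $s$, that the coefficients $C_0\theta$ in (\ref{recursion}) and (\ref{second}) are at most $\lambda/2$. This fixes $K$.

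To bound $\rho_R$, define
\[
\Lambda_R(t)=R^{-d}\min_A\min_\pm\mu_+(A\cap\{0<\pm v<t\}),\qquad0<t\le\infty.
\]
If $\rho_R>0$, then on some cell either $w\ge\rho_R$ throughout or $w\le-\rho_R$ throughout. In the first case $u>0$ wherever $-\rho_R<v<0$, and in the second $u<0$ wherever $0<v<\rho_R$. Hence
\begin{equation}
\rho_R\Lambda_R(t)\le T_R\qquad(0<t\le\rho_R).\label{cross}
\end{equation}
In particular, $\rho_R\le\|v\|_R+T_R/\Lambda_R(\infty)$ whenever $\Lambda_R(\infty)>0$.

\emph{Iteration.} Let $c_1=q_+\sigma K^{-d}/4$, and suppose that $R\ge2$ and
\begin{equation}
\sP(\Lambda_R(\infty)\ge c_1)\ge0.9.\label{occupy}
\end{equation}
By (\ref{sampling}) and Markov's inequality, with probability at least $3/4$,
\[
\|u\|_R\le20\{\theta\sE G_R+(K+1)\sE\|v\|_R+K\sE T_R/c_1\}.
\]
As $u$ is log-concave, (\ref{borell}) bounds $(\sE\|u\|_R^2)^{1/2}$ by an absolute multiple of the right side. Proposition \ref{ref}(ii) gives $\sE\|v\|_R^2\le C\log^2R$. Using (\ref{energy}), we find that $y_R=R^{-2s}M_R$ satisfies
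\begin{equation}
y_R\le C_0\theta(y_{2R}+\delta_R)+C(y_{2R}^2+\delta_R^2+R^{-2s}\log R).\label{recursion}
\end{equation}
There are thus constants $\delta_*\in(0,1)$ and $R_*\ge2$ such that, if $R\ge R_*$ and $y_{2R},\delta_R\le\delta_*$, then
\[
y_R\le\lambda(y_{2R}+\delta_R)+CR^{-2s}\log R\le\delta_*.
\]
Let $\mathcal A_R$ be the event that the conclusion of Proposition \ref{ref}(iii) holds in every cell. We enlarge $R_*$ so that $\sP(\mathcal A_R)\ge0.95$ for $R\ge R_*$.

Call the pair $(u,v)$ \emph{regular} if $y_{2R_0}\le\delta_*$, and if $\delta_R\le\delta_*$ and (\ref{occupy}) hold for all $R_*\le R\le R_0$. For a regular pair, downward induction from $R_0$ gives
\[
y_R\le\frac R{R_0}+\sum_{j\ge0:\,2^jR\le R_0}4^{-j}\delta_{2^jR}+CR^{-2s}\log R\le R^2D+CR^{-2s}\log R.
\]

\emph{Regularity of the pseudo-posterior.} Define
\[
\omega(r)=r^{-d}\int_{x+B_{2r}}(|p_+-q_+|+|p_--q_-|).
\]
Suppose that $\omega\le\omega_*$ on $(0,r_0]$, where $r_0\le1$ and $\omega_*$ is a small constant, and let $R_0$ be the largest power of two not exceeding $r_0/h$. By (\ref{kl}), the entropy inequality and Fernique's theorem, $\sE\sup_{x+B_2}|f|^2\le Cn\tau$. For every sample, it follows that
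\[
y_{2R_0}\le C(h/r_0)^{2s}h^{-\nu}(n\tau)^{1/2}=Cr_0^{-2s}h^{(\nu+d)/2},
\]
which is at most $\delta_*$ when $h$ is small.

Next, split $H'(v)-\bar H'(v)$, for fixed $v$, into its mean over the sample and a centered part. The mean has total variation on $B_{2R}$ at most
\[
R^d\omega(hR)+q_-|B_{2R}\cap\{v\le-2h^{-\nu}\}|+h^{\nu+d}|B_{2R}|.
\]
The centered part is a sum of $n$ independent terms in a Hilbert space. Before centering, each has norm at most $C_0/(NR^d)$, and is nonzero with probability at most $C(hR)^d$. With Proposition \ref{ref}(ii), we conclude that
\[
\delta_R\le C\{\omega(hR)+h\}+\delta_R',\qquad\E(\delta_R')^2\le C/(NR^d).
\]
Finally, for fixed $v\in\mathcal A_R$, each count $N\mu_+(A\cap\{\pm v>0\})$ is binomial with mean at least $N(q_+\sigma|A|-\omega_*R^d)\ge2c_1NR^d$. By Chebyshev's inequality, $\Pr(\Lambda_R(\infty)<c_1)\le C/(NR^d)$ for such $v$. By Fubini's theorem and Markov's inequality, (\ref{occupy}) fails with probability at most $C/(NR^d)$. Summing over $R$ yields the next result.

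\begin{prop}\label{compare}
For a regular pair,
\begin{equation}
M_R\le C\log R+R^{2s+2}D\qquad(R_*\le R\le R_0).\label{apriori}
\end{equation}
Suppose that $\omega\le\omega_*$ on $(0,r_0]$, and that $h$ is sufficiently small in terms of $r_0$ and the constants above. Then the rescaled pseudo-posterior and $v_h$ form a regular pair with probability at least $1-C/N$, and
\[
(\E\delta_R^2)^{1/2}\le C\{\omega(hR)+h+N^{-1/2}\}\qquad(1\le R\le R_0).
\]
\end{prop}

\subsection{The limit law}

Consider a sequence of regular pairs along which $D\to0$. Suppose also that, for every $R$ and every rational $t\in(0,t_0)$, there is a $c_{R,t}>0$ with
\begin{equation}
\limsup\sP(\Lambda_R(t)<c_{R,t})\le Ce^{-cR}.\label{small}
\end{equation}
We claim that $w\to0$ locally uniformly, in $\sP$-probability. By (\ref{energy}) and (\ref{apriori}), for $R\ge R_*$,
\[
\limsup\sE\big[\|\nabla^sw\|_{L^2(B_R)}^2+R^dT_R\big]\le CR^{-2\nu}\log^2R.
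\]
The left side is nondecreasing in $R$, and the right side tends to zero. So $G_R$ and $T_R$ tend to zero in probability, for every $R$. By (\ref{sampling}), (\ref{cross}) and (\ref{small}), $\limsup\sP(\|w\|_R>2Kt)\le Ce^{-cR}$. This left side is also nondecreasing in $R$, so it is zero, and the claim follows.

To check (\ref{small}), consider the event $\mathcal A_R\cap\{\|v\|_{C^{0,\beta}(B_R)}\le R\}$, which has probability at least $1-Ce^{-cR}$. On this event, each cell contains points where $v=t/2$ and points where $v=-t/2$. The sets $A\cap\{0<\pm v<t\}$ therefore have volumes bounded below in terms of $R$ and $t$.

We apply the claim first to two limit points of the reference fields, with $R_0\to\infty$. Here $\delta_R=0$, $y_{2R_0}\to0$ by Proposition \ref{ref}(ii), and $\mu_+=q_+\,dz$. Thus the pairs are eventually regular, and (\ref{small}) holds. The two limit points must have the same law. Hence $v_h$ converges in law, as $h\to0$, to a field $v_0$.

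We apply it next to the pseudo-posterior and $v_h$, when $x$ is a Lebesgue point of $p_+$ and $p_-$, $h\to0$, and $N\to\infty$. Then $\omega(r)\to0$ as $r\to0$. By Proposition \ref{compare}, the pair is regular with probability tending to one, and $\E D\to0$ by dominated convergence. For any fixed Borel set $E\subset B_R$,
\[
\E\big|\mu_+(E)-q_+|E|\big|\le R^d\omega(hR)+C(R^d/N)^{1/2}\to0.
\]
We use this with $E=A\cap\{0<\pm v<t\}$ and integrate over $v$. Every subsequence of sample sizes then has a further subsequence along which, almost surely, all hypotheses of the claim hold. Together with Proposition \ref{ref}(i), this proves our first main result.

\begin{thm}\label{limit}
Let the kernel be (\ref{matern}), and suppose that $h\to0$ and $nh^d\to\infty$, as is the case for fixed $\tau$. Let $x$ be a Lebesgue point of $p_+$ and $p_-$ with $p_+(x)>p_-(x)>0$. Then the law of
\[
h^{-\nu}\{f(x+h\,\cdot)-1\}
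\]
under $\Pi_n$ converges weakly on $C(\R^d)$, in probability, to the law of a stationary log-concave field $v_0$. This law depends only on $d$, $s$ and $p_\pm(x)$. The variable $v_0(0)$ has a bounded density, and
\[
\sP(v_0(0)<0)=\frac{1-\eta(x)}{\eta(x)}.
\]
Consequently $a_n(x)\to\{1-\eta(x)\}/\eta(x)$, $b_n(x)\to1$, and $\hat\eta_n(x)\to\eta(x)$, in probability. If $p_-(x)>p_+(x)>0$, the same holds after changing the signs of $f$ and $Y$.
\end{thm}

For fixed $\tau$, the pseudo-posterior of $f(x)$ thus contracts at the exact rate $n^{-\nu/(\nu+d)}$. In contrast with the Bernstein--von Mises theorem, no random centering is needed. The spread of the pseudo-posterior dominates its sampling variability, and this is why its tail probabilities converge to constants.

\section{The class probability estimator}

\subsection{Consistency}

Let $\tau$ be fixed, and allow constants to depend on it. Theorem \ref{limit} covers almost every $x$ with $p(x)>0$ and $\eta(x)\notin\{0,1/2,1\}$. We now treat the three remaining values. We begin with some relations that hold for any stationary prior with continuous paths.

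Write $f=\sum_j\zeta_je_j$, where $(e_j)$ is an orthonormal basis of $\cH$. Put $m=\sE f$, $l_i'=-Y_i\I{Y_if(X_i)<1}$, and $\alpha_i=\sP(Y_if(X_i)<1)$. Integration by parts in $\zeta_j$ shows that $\zeta_j+\tau\sum_il_i'e_j(X_i)$ has mean zero, and that its covariance with $\zeta_j$ is one. The first identity gives the representation in
\begin{equation}
m=\tau\sum_i\alpha_iY_i\kappa(X_i,\cdot),\qquad\|m\|_\cH^2\le2\KL(\Pi_n\|\Pi)\le Cn,\label{mean}
\end{equation}
and the bound is the entropy inequality for $F=\tau\sum_i\alpha_iY_if(X_i)$. The second identity gives $\tau\sum_i\mathrm{Cov}(\zeta_je_j(X_i),l_i')\le1$. We sum this over $j\le k$, and bound the variance of the rest of the series by (\ref{harge}), to get
\begin{equation}
\frac1n\sum_i\mathrm{Cov}(f(X_i),l_i')\le\frac k{n\tau}+\frac1n\sum_i\Big\{\sum_{j>k}e_j(X_i)^2\Big\}^{1/2}.\label{cov}
\end{equation}

Let $\alpha_i^-$ be the probability of $Y_if(X_i)<1$ under the pseudo-posterior that omits observation $i$. That law has density $e^{\tau l_i}/\sE e^{\tau l_i}$ with respect to $\Pi_n$. We have
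\begin{equation}
\alpha_i\le\alpha_i^-\le C\alpha_i^{1/2}.\label{loo}
\end{equation}
The first inequality holds because $1-\alpha_i^-=(1-\alpha_i)/\sE e^{\tau l_i}$. For the second, we may assume that $\alpha_i\le1/2$. Then $Y_if(X_i)$ has a median of at least $1$, and it is sub-Gaussian about its mean by (\ref{harge}). So $\sE e^{2\tau l_i}\le C$, and the Cauchy--Schwarz inequality applies. Note that $\alpha_n^-$ equals $a_{n-1}(X_n)$ if $Y_n=1$, and $b_{n-1}(X_n)$ if $Y_n=-1$.

We return to the kernel (\ref{matern}). By (\ref{mean}) and exchangeability,
\begin{equation}
\E[\alpha_nY_n\psi(X_n)]\to0\label{weak}
\end{equation}
for $\psi\in\cH$. As $\cH$ is dense in $L^1(p)$, (\ref{weak}) holds for all bounded measurable $\psi$. Taking $\psi=\I{\eta=1}-\I{\eta=0}$ shows that $\alpha_n$, and hence $\alpha_n^-$, tends to zero in mean on $\{\eta(X_n)\in\{0,1\}\}$. Since $1-a_n\le\hat\eta_n\le b_n$, the estimator is consistent on this set.

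For the value $1/2$, we adapt the count of support vectors in \citet{steinwart}. Let $\cR(g)=\E[1-Yg(X)]_+$, let $\mu(dx)=\min\{p_+,p_-\}\,dx$, and let $\cR^*=2\mu(\R^d)$, which is the infimum of $\cR$. We show that
\begin{equation}
\liminf\E\alpha_n\ge\cR^*.\label{count}
\end{equation}
From $l_i=\I{Y_if(X_i)<1}+l_i'f(X_i)$ and (\ref{mean}),
\[
\cR_n(m)\le\sE\cR_n(f)=\frac1n\sum_i\alpha_i-\frac{\|m\|_\cH^2}{n\tau}+\frac1n\sum_i\mathrm{Cov}(f(X_i),l_i').
\]
Letting $n$ and then $k$ tend to infinity in (\ref{cov}) gives $\E\cR_n(m)\le\E\alpha_n+o(1)$.

For a lower bound, put $\alpha_i^*=\min\{p_+,p_-\}(X_i)/p_\pm(X_i)\in[0,1]$, where the sign is that of $Y_i$. Then $\E\alpha_i^*=\cR^*$, $\E[\alpha_i^*Y_i|X_i]=0$, and
\[
\cR_n(m)\ge\frac1n\sum_i\alpha_i^*-Z(m),\qquad Z(g)=\frac1n\sum_i\alpha_i^*Y_ig(X_i).
\]
By symmetrization and contraction, the expected supremum of $\cR-\cR_n$ over a ball of radius $C\sqrt n$ in $\cH$ is bounded. With (\ref{kl}), this gives $\E\int|m|\,d\mu\le\E\cR(m)\le C$. As $\|m\|_\infty\le C\sqrt n$, we get $\E\int m^2\,d\mu\le C\sqrt n$. Choose the basis $(e_j)$ to be orthogonal in $L^2(\mu)$, and let $\lambda_j=\int e_j^2\,d\mu$. Then $\sum_j\lambda_j<\infty$ and $\E Z(e_j)^2\le2\lambda_j/n$. By the Cauchy--Schwarz inequality,
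\[
(\E|Z(m)|)^2\le\E\Big[\|m\|_\cH^2+\sqrt n\int m^2\,d\mu\Big]\sum_j\frac{\E Z(e_j)^2}{1+\sqrt n\lambda_j}\le C\sum_j\frac{\lambda_j}{1+\sqrt n\lambda_j}\to0.
\]
This proves (\ref{count}).

Now take $\psi=\I{\eta>1/2}-\I{\eta<1/2}$ in (\ref{weak}). We obtain
\begin{align*}
\E[\alpha_n\I{\eta(X_n)\ne1/2}]&\le2\Pr(Y\psi(X)=-1)+o(1)\\
&=\cR^*-\Pr(\eta(X)=1/2)+o(1).
\end{align*}
With (\ref{count}), this forces $\alpha_n$, and hence $\alpha_n^-$, to tend to one in mean on $\{\eta(X_n)=1/2\}$. Both labels occur on that set, so $a_n\to1$, $b_n\to1$, and $\hat\eta_n\to1/2$ there. Theorem \ref{limit} and dominated convergence complete the proof of the following result.

\begin{thm}\label{cons}
Let the kernel be (\ref{matern}) and let $\tau>0$ be fixed. For every distribution of $(X,Y)$ such that $X$ has a Lebesgue density,
\[
\E\int|\hat\eta_n(x)-\eta(x)|\,p(x)\,dx\to0.
\]
\end{thm}

\subsection{Rate of convergence}

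We now assume that $\nu>1$, and that $h\le n^{-\iota}$ and $N\ge n^\iota$ for some $\iota>0$. Let $U\subset\R^d$ be open, let $\gamma\in(0,1]$, and suppose that
\begin{equation}
\|p_\pm\|_{C^{0,\gamma}(U)}\le L,\qquad\min\{p_+,p_-,|p_+-p_-|\}\ge1/L\quad\text{on }U.\label{class}
\end{equation}
Fix a compact set $U'\subset U$ and a point $x\in U'$. By symmetry, we may take $q_+>q_-$. All constants below are uniform in $x$ and over (\ref{class}), and we may assume that $n$ is large. Put $\varepsilon=h^\gamma+N^{-1/2}$. Our aim is to replace the term $\log R$ in (\ref{apriori}) by $\varepsilon$, up to logarithms.

We have $\omega(r)\le Cr^\gamma$ for small $r$. Proposition \ref{compare} therefore applies with a fixed $r_0$, chosen so that $x+B_{2r_0}\subset U$, and it gives $\E D^2\le C\varepsilon^2$. Choose powers of two
\[
R_1\asymp(\log n)^{d+2},\qquad R_2\asymp\varepsilon^{-1/(4s+4)},
\]
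so that $R_*\le R_1\le R_2\le R_0/2$.

We first quantify (\ref{small}). By Proposition \ref{ref}, outside an event of probability $Ce^{-c\log^2n}$, the field $v$ has Lipschitz constant at most $\log^2n$ on $B_{R_2}$, and $\mathcal A_R$ holds for all $R_1\le R\le R_2$. Each cell then contains two balls of radius $c/\log^2n$, with $v\ge t_0/2$ on one and $v\le-t_0/2$ on the other. Consider the segments that join the balls and are parallel to the line through their centers. For $t\le t_0/2$, each has length at least $t/\log^2n$ inside each set $\{0<\pm v<t\}$. Hence
\[
|A\cap\{0<\pm v<t\}|\ge ct(\log n)^{-2d}.
\]
If $t\ge\varepsilon/2$, the number of positive observations in this set is binomial with mean at least $cN^{1/2}(\log n)^{-2d}$. Apply Chernoff's bound for each dyadic $t$, and use the monotonicity of $\Lambda_R$. Outside an event of probability $Ce^{-c\log^2n}$ for $v$ and the sample together,
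\begin{equation}
\Lambda_R(t)\ge ctR^{-d}(\log n)^{-2d}\qquad(\varepsilon\le t\le t_0/2,\ R_1\le R\le R_2).\label{linear}
\end{equation}

Call the sample good if the pair is regular, if $D\le\varepsilon^{1/2}$, and if (\ref{linear}) fails with $\sP$-probability at most $n^{-8}$. The sample is good with probability at least $1-C\varepsilon$. Fix a good sample. By (\ref{apriori}), $M_{2R_2}\le C\log n$. Applying (\ref{borell}) to $u$ and to $v$ gives
\begin{equation}
\sP(\|u\|_{R_2}+\|v\|_{R_2}>t\log n)\le Ce^{-ct}\qquad(t>0).\label{tail}
\end{equation}

Let $R_1\le R\le R_2$, and suppose that (\ref{linear}) holds and $\|w\|_{R_2}\le\log^3n$. If $\rho_R\ge\varepsilon$, we use (\ref{cross}) with $t=\min\{\rho_R,t_0/2\}$. In either case,
\[
\rho_R^2\le\varepsilon^2+C(\log n)^{2d+3}R^dT_R.
\]
By (\ref{tail}) and the Cauchy--Schwarz inequality, the complementary event contributes at most $\varepsilon^2$ to $M_R^2$. Thus (\ref{sampling}) and (\ref{energy}), with $\delta_R\le R^2D$, yield
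\begin{equation}
M_R\le\big\{C_0\theta+C(\log n)^{d+3/2}R^{-\nu}\big\}(M_{2R}+R^{2s+2}D)+C\varepsilon.\label{second}
\end{equation}
The factor in braces is at most $\lambda=2^{-4s-4}$, because $R\ge R_1$ and $\nu>1$. Iterating from $R_2$ down to $R_1$ gives
\[
M_{R_1}\le C(R_1/R_2)^{4s+4}\log n+CR_1^{2s+2}(D+\varepsilon).
\]
By the choice of $R_1$ and $R_2$, and by (\ref{energy}) at $R=1$, there is a $J=J(d,s)$ such that
\[
\sE T_1\le C(\log n)^J(D+\varepsilon)^2.
\]

At a point where exactly one of $u$ and $v$ is negative, $|w|\ge|v|$. So either $|v|\le\varepsilon$ or $|w|/\varepsilon\ge1$ at that point. By Proposition \ref{ref}(i),
\begin{equation}
\int_{B_1}\Big|a_n(x+hz)-\frac{q_-}{q_+}\Big|\,\mu_+(dz)\le C\varepsilon\mu_+(B_1)+C(\log n)^J\frac{(D+\varepsilon)^2}\varepsilon.\label{train}
\end{equation}
By (\ref{tail}), we also have $1-b_n\le\varepsilon$ on $x+hB_1$.

It remains to pass from training points to new points. Let $\mathcal I$ index the positive observations in $x+hB_1$, and let $\hat\eta^{-i}$ be the estimator computed without observation $i$. For $i\in\mathcal I$, deleting observation $i$ changes $\Pi_n$ in total variation by at most $\sE\exp(\|u\|_1/N)-1\le C\varepsilon$, again by (\ref{tail}). The map $(a,b)\mapsto b/(a+b)$ is Lipschitz on $\{a,b\in[0,1]:a+b\ge1\}$, and sends $(q_-/q_+,1)$ to $\eta(x)$. Moreover, $|\eta-\eta(x)|\le C\varepsilon$ on $x+hB_1$. Hence the right side of (\ref{train}), with a larger $C$, also bounds
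\[
\frac1N\sum_{i\in\mathcal I}|\hat\eta^{-i}(X_i)-\eta(X_i)|.
\]
This sum never exceeds $\mu_+(B_1)$, which has mean at most $C$ and variance at most $C/N$. So the samples that are not good contribute at most $C\varepsilon$ to its expectation. By exchangeability, we conclude that
\[
h^{-d}\,\E\int_{x+hB_1}|\hat\eta_{n-1}-\eta|\,p_+\le C(\log n)^J\varepsilon.
\]
We cover $U'$ by $O(h^{-d})$ such cubes, and use $p_+\ge1/L$. We then replace $n$ by $n+1$ at the same $\tau$, which changes $h$ and $N$ by bounded factors. The outcome is the following bound.

\begin{thm}\label{rate}
Let the kernel be (\ref{matern}) with $\nu>1$, and suppose that $h\le n^{-\iota}$ and $nh^d\ge n^\iota$ for some $\iota>0$. Let $\gamma\in(0,1]$, and let $U'$ be a compact subset of an open set $U$. Uniformly over the distributions that satisfy (\ref{class}), for $n\ge2$,
\[
\E\int_{U'}|\hat\eta_n-\eta|\le C(\log n)^J\big\{h^\gamma+(nh^d)^{-1/2}\big\},
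\]
where $J$ depends only on $d$ and $s$. In particular, for $\tau=n^{(\nu-2\gamma)/(2\gamma+d)}$ the bound is $C(\log n)^Jn^{-\gamma/(2\gamma+d)}$.
\end{thm}

When $U'$ has an interior point and $L$ is large enough, no estimator improves on the rate $n^{-\gamma/(2\gamma+d)}$ over (\ref{class}). This is the classical lower bound, obtained by fixing $p$ and adding small bumps to a constant $\eta$ (cf. \citealp{stone,yang}). On such regions, omitting the normalization thus costs at most a logarithmic factor in the rate.

\subsection{The Gaussian kernel}

We finish by showing that the choice of kernel matters. Let $\kappa(x,x')=\exp(-|x-x'|^2/2)$, fix $\tau$, and suppose that $p$ is supported in a cube $B$. Assume that $\{\eta(X)>1/2\}$ and $\{\eta(X)<1/2\}$ both have positive probability.

Use (\ref{cov}) with the basis $e^{-|x|^2/2}x^j/\sqrt{j!}$, indexed by multi-indices $j$, and truncate at $|j|\le\log n$. The right side is then at most $n^{-1/2}$ for large $n$. On the left side,
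\begin{align*}
\mathrm{Cov}(f(X_i),l_i')&=\alpha_i\sE[Y_if(X_i)-1]_++(1-\alpha_i)\sE[1-Y_if(X_i)]_+\\
&\ge\min\{\alpha_i,1-\alpha_i\}\,\sE|f(X_i)-Y_i|.
\end{align*}
So, with probability tending to one, either $\min\{\alpha_n,1-\alpha_n\}\le n^{-1/8}$ or $\sE|f(X_n)-Y_n|\le n^{-1/8}$. In the first case, (\ref{loo}) puts $\alpha_n^-$ within $o(1)$ of $\{0,1\}$. In the second case, let $m^-$ be the pseudo-posterior mean without observation $n$. By (\ref{borell}),
\begin{equation}
|m^-(X_n)-Y_n|\le\sE\big[|f(X_n)-Y_n|\,e^{\tau|f(X_n)-Y_n|}\big]\le Cn^{-1/8}.\label{flat}
\end{equation}
We show that (\ref{flat}) has vanishing probability.

Our assumption on $\eta$ means that the constant functions $\pm1$ have $\cR(\pm1)>\cR^*+3c$ for some $c>0$. The prior has full support in $C(\bar B)$, so we may condition it on $\{\cR<\cR^*+c\}$ and use the result in the variational principle. By Jensen's inequality and the law of large numbers, $\cR_{n-1}(m^-)\le\cR^*+2c$ with probability tending to one. It follows that $\sup_B|m^--y|\ge c$ for both $y=\pm1$, with probability tending to one.

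The function $m^-$ is entire, and (\ref{mean}) gives $|m^-(z)|\le C\sqrt n\exp(|\mathrm{Im}\,z|^2)$. By Cauchy's estimates on the polydisc of radius $\sqrt{\log n}$, it is within $1/n$ on $B$ of a polynomial of degree $r=O(\log n/\log\log n)$. For a nonzero polynomial $P$ of degree at most $r$, the inequality of \citet{brudnyi} states that
\[
\big|\{x\in B:|P(x)|\le t\sup\nolimits_B|P|\}\big|\le4d|B|t^{1/r}.
\]
For $t=Cn^{-1/8}$, the right side tends to zero. Thus the volumes of the sets $B\cap\{|m^--y|\le Cn^{-1/8}\}$ tend to zero in probability. Since $X_n$ has a density and is independent of $m^-$, (\ref{flat}) has vanishing probability.

The distance from $\alpha_n^-$ to $\{0,1\}$ therefore tends to zero in probability. Where $0<\eta<1$, both labels occur, and so both $a_n$ and $b_n$ approach $\{0,1\}$. This gives our last result.

\begin{thm}\label{gauss}
Let $\kappa(x,x')=\exp(-|x-x'|^2/2)$ and let $\tau>0$ be fixed. Suppose that $X$ has a density with bounded support, and that $\eta(X)-1/2$ takes each sign with positive probability. Then, on $\{0<\eta(X)<1\}$, the distance from $\hat\eta_n(X)$ to $\{0,1/2,1\}$ tends to zero in probability. In particular, $\hat\eta_n$ is inconsistent whenever $\Pr(\eta(X)\notin\{0,1/2,1\})>0$.
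\end{thm}

\section{Concluding remarks}

\begin{rem}
Class probabilities are usually extracted from (\ref{post}) by passing the score through a link, such as the probit link in \citet{wenzel}. Under the assumptions of Theorem \ref{limit}, $\sE F(f(x))\to F(1)$ for every bounded continuous $F$, whatever the value of $\eta(x)\in(1/2,1)$. For instance, applying the link of \citet{nguyen} to draws from the unnormalized distribution gives the limit $1/(1+e^{-2})\approx0.881$. This observation does not concern their estimator, which uses the normalized likelihood. Our results are also compatible with those of \citet{bartlett}, since (\ref{est}) depends on the law of $f(x)$ and not on one fitted score.
\end{rem}

\begin{rem}
The estimator can be computed from existing samplers. Given the latent scales in the augmentation of \citet{polson} and \citet{henao}, $f(x)$ is normal, say with mean $\bar f$ and standard deviation $\bar\sigma$. If $\Phi$ is the standard normal distribution function, then $a_n(x)$ and $b_n(x)$ are the posterior averages of $\Phi((1-\bar f)/\bar\sigma)$ and $\Phi((1+\bar f)/\bar\sigma)$. Our theorems concern the exact pseudo-posterior. We make no claim about variational approximations or performance in small samples.
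\end{rem}

\begin{rem}
For $d=s=1$, where (\ref{matern}) is the exponential kernel, the limit in Theorem \ref{limit} is explicit. By the Feynman--Kac formula, the density of $v_h(0)$ is proportional to the diagonal of the heat kernel, at time $8/h$, of the operator $-\frac12\partial_t^2+V(t)+\frac12h^2t^2$. As $h\to0$, only the ground state survives. So $v_0(0)$ has density $\Psi^2$, where $\Psi$ is the normalized ground state of $-\frac12\partial_t^2+V$. On each half-line $\Psi$ is a scaled and shifted Airy function, and the limit is not Gaussian. Related diffusions arise from area-tilted random walks \citep{ioffe}.
\end{rem}

\begin{rem}
We assume that $s$ is an integer so that $Q$ is a local operator, and we have not proved the results for fractional orders. Theorem \ref{rate} also leaves open the cases $\nu\le1$ and $\gamma>1$, the rate near the decision boundary, the removal of the logarithms, and a data-driven choice of $\tau$.
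\end{rem}

\end{document}
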